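\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\LL{\mathbb{L}}
\def\En{\mathcal{E}}
\def\Rk{\mathcal{R}}
\def\F{\mathcal{F}}
\def\tr{\operatorname{trace}}

\title{Learning the Second-Moment Matrix of a Smooth Function\\ Without Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure with a positive Lipschitz density on a bounded convex domain in $\R^n$. The second-moment matrix $\Sigma_\mu=\int\nabla f\,\nabla f^*\,d\mu$ of a function $f$ can be learned by drawing points from $\mu$ and then drawing neighbors conditioned to lie very close to them. We ask what is lost without this second stage. Suppose that $f$ has H\"older smoothness $s=1+\beta>1$, that $N$ points are drawn independently from $\mu$, and that $f$ may be evaluated exactly at $M$ of them. For $n\ge5$ we prove that the minimax error is, up to constants,
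\[
N^{-\frac{2\beta}{n}-\frac{2\beta}{4\beta+n}}+N^{-\frac{s(2s+n)}{n(2s+1)}}+M^{-\frac12-\frac{\min(s,2\beta)}{n}}.
\]
The last term is the optimal error with freely chosen points. The first two reflect the scarcity of close pairs and of points near the boundary. In every dimension, $N$ independent samples give the error $O(N^{-1/2})$ if and only if $n\le2(1+\sqrt5)(s-1)$. For functions with bounded Hessian, this means $n\le6$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A function of many variables is often known only through finitely many of its values, from which one would like to find the directions in which it varies. Let $\D\subset\R^n$ be an open set with a probability measure $\mu$. For a smooth function $f$ on $\D$, these directions are recorded by the \emph{second-moment matrix}
\begin{equation}
\Sigma_\mu=\Sigma_\mu(f):=\int_\D\nabla f(x)\,\nabla f(x)^*\,\mu(dx)\in\R^{n\times n},
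\end{equation}
where $*$ denotes the transpose. Its leading eigenvectors span the \emph{active subspace} of $f$ \cite{Con}, and its trace is the Dirichlet energy of $f$.

Eftekhari, Wakin, Li and Constantine \cite{EWLC} learn $\Sigma_\mu$ from exact values of $f$ at random points generated in two stages. Centers are drawn from $\mu$, and neighbors are then drawn from $\mu$ conditioned on lying within $\epsilon$ of a center. Apart from a bias and logarithms, their error decays as the inverse square root of the number of samples, in every dimension. The second stage, however, conditions on a very rare event. Remark 2 of \cite{EWLC} mentions that it could be simulated by rejection sampling, and sets this aside as infeasible in high dimensions. It is natural to ask whether the second stage is needed at all and, if it is, how many unconditional draws can replace it.

\begin{itemize}
\item[] \textbf{Objective:} \emph{Given $N$ independent draws from $\mu$ and the right to evaluate $f$ at $M$ of them, determine the smallest error with which $\Sigma_\mu$ can be learned.}
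\end{itemize}

The case $M=N$ is learning from a given random sample. The case $N\to\infty$ amounts to choosing the points freely. Every rejection sampling scheme lies in between.

\subsection{Approach}

Let $f$ have H\"older smoothness $s>1$, and set
\begin{equation}\label{eq:exponents}
\beta:=s-1,\qquad a:=\frac{2\beta}{n}+\frac{2\beta}{4\beta+n},\qquad b:=\frac sn+\frac{s(n-1)}{n(2s+1)},\qquad\gamma:=\min(s,2\beta).
\end{equation}
We will show that, for $n\ge5$, the minimax error $\Rk_{N,M}$ satisfies
\begin{equation}\label{eq:main}
\Rk_{N,M}\approx N^{-a}+N^{-b}+M^{-\frac12-\frac\gamma n}.
\end{equation}
Here and below, $\lesssim$, $\gtrsim$, $\approx$ and $O(\cdot)$ hide constants that depend only on $n,s,\D,\mu$.

The exponents can be explained informally as follows. Typical draws are $\rho=N^{-1/n}$ apart, so interpolation leaves a residual $g$ of size $\rho^s$, with a gradient of size $\rho^\beta$. Expanding $\Sigma_\mu$ about the interpolant gives a quadratic and a linear term in $g$. The quadratic term can be estimated from the roughly $N^2h^n$ pairs that happen to lie within a distance $h\ll\rho$. The linear term contains an integral of $g$ over $\partial\D$, which can be estimated from the roughly $Nw$ points within a distance $w$ of the boundary. The two errors are
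\[
h^{2\beta}+\frac{\rho^{2\beta}}{\sqrt{N^2h^n}}\qquad\text{and}\qquad w^s+\frac{\rho^s}{\sqrt{Nw}},
\]
and their minima over $h$ and $w$ are of order $N^{-a}$ and $N^{-b}$.

It is less clear that nothing better is possible. There is no noise, so an unusual cluster of points might reveal derivatives of $f$ with great precision. The lower bound has to control all such clusters.

\subsection{Contribution and Organization}

Our main contribution is \eqref{eq:main}, which has no logarithmic gap and holds for all $s>1$ and all $M\le N$. It shows that draws and evaluations are separate resources: a surplus of one cannot make up for a shortage of the other. It also shows that independent samples are polynomially worse than chosen ones for learning $\Sigma_\mu$. For integration and for $L_q$-approximation with $q<\infty$, they are known to be equally good \cite{KNS}.

We also determine, in every dimension, when the error $O(N^{-1/2})$ is possible without a second stage. Discarding the quadratic term above leaves an error $N^{-2\beta/n}$, and using close pairs without interpolation leaves $N^{-4\beta/(4\beta+n)}$. Both suggest the condition $n\le4\beta$. The true condition is $n\le4\beta\cdot\frac{1+\sqrt5}2$.

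Section \ref{sec:problem} states the problem and the algorithm, and Section \ref{sec:results} the guarantees. Section \ref{sec:related} discusses earlier work. The proofs are in Section \ref{sec:theory} and the appendices.

\section{Problem Statement and Approach}\label{sec:problem}

We write $|\cdot|$ for the Euclidean norm and $\B_{x,t}$ for the open ball of radius $t$ about $x$. The following is assumed throughout.

\begin{assumption}\label{ass}
The set $\D\subset\R^n$ is open, bounded and convex. The measure $\mu$ has a known density $p$ that is Lipschitz and positive on $\overline\D$.
\end{assumption}

The uniform measure on a cube is an example. After a translation, $\B_{0,r}\subset\D\subset\B_{0,R}$ for some $r,R>0$. Let $dS$ be the surface measure on $\partial\D$ and $\nu$ the outer normal. By convexity, $x^*\nu(x)\ge r$ almost everywhere on $\partial\D$.

Put $m=\lceil s\rceil-1\ge1$. The norm $\|f\|_{C^s}$ is the largest of the sup norms of $\partial^\alpha f$ for $|\alpha|\le m$ and the H\"older constants, with exponent $s-m$, of $\partial^\alpha f$ for $|\alpha|=m$. Let $\F^s$ be the unit ball of this norm on $\R^n$. By Whitney's extension theorem, a function with bounded gradient and Hessian on $\D$, as in \cite{EWLC}, is the restriction of a member of $\F^2$ after a constant is subtracted and the function is rescaled.

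Let $X$ consist of $N$ independent draws from $\mu$. A method sees $X$, evaluates $f$ at no more than $M$ points of $X$, and returns a matrix $\widehat\Sigma$. It may choose these points adaptively and at random. For $1\le M\le N$, define
\[
\Rk_{N,M}:=\inf_{\text{methods}}\ \sup_{f\in\F^s}\big(\E\|\widehat\Sigma-\Sigma_\mu(f)\|_F^2\big)^{1/2}.
\]

By polarization, it suffices to estimate $v^*\Sigma_\mu v$ for $n(n+1)/2$ fixed unit vectors $v$. Fix one of them. Then $v^*\Sigma_\mu v=\En(f,f)$, where
\begin{equation}\label{eq:green}
\En(u,g):=\int_\D\partial_vu\,\partial_vg\,p\,dx=-\int_\D g\,\partial_v(p\,\partial_vu)\,dx+\int_{\partial\D}g\,p\,(\partial_vu)\,v^*\nu\,dS,
\end{equation}
and the second expression is valid for smooth $u$. The algorithm has three ingredients.

\paragraph{A local interpolant.}
Split $X$ into $X_1$ and $X_2$, with $\#X_2=N_2:=\lfloor N/2\rfloor$. Fix $J=\binom{n+m}n$ points in $\B_{0,r}$ at which interpolation by polynomials of degree at most $m$ is uniquely solvable. Around them, fix balls $O_1,\dots,O_J\subset\B_{0,r}$ so small that this remains true, with uniformly bounded Lagrange polynomials, for any choice of one point from each ball. Fix also $\zeta\in C_c^\infty(\R^n)$ with $\sum_{i\in\Z^n}\zeta(\cdot-i)=1$.

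Given a scale $\rho\in[N^{-1/n},1]$, let $\zeta_i=\zeta(\cdot/\rho-i)$. Keep the indices $i$ for which the support of $\zeta_i$ meets $\overline\D$, and fix a point $z_i$ in the intersection. Let $t_i$ be the smallest $t\in\{\rho,2\rho,\dots\}\cap(0,1]$ such that each of the sets
\[
(1-t)z_i+tO_j\subset\D,\qquad j=1,\dots,J,
\]
contains a point of $X_1$. Let $q_i$ be the polynomial of degree at most $m$ that interpolates $f$ at the first such point in each set. If no $t$ qualifies, put $t_i=1$ and $q_i=0$. Define
\begin{equation}\label{eq:pilot}
f_\rho:=\sum_i\zeta_iq_i.
\end{equation}
Computing $f_\rho$ and its derivatives at one point takes $O(1)$ evaluations of $f$. Computing it everywhere takes $O(\rho^{-n})$.

\paragraph{Boundary weights.}
Write $x\in\D\setminus\{0\}$ uniquely as $x=(1-t)\bar x$, with $\bar x\in\partial\D$ and $0<t<1$. For $w\le1/2$, the layer $\LL_w:=\{x:t<w\}$ has volume $O(w)$. Fix a polynomial $\tau$ with $\int_0^1\tau(t)\,t^j\,dt=1_{j=0}$ for $0\le j\le m$. For smooth $u$, define
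\begin{equation}\label{eq:A}
A_wu(x):=-\partial_v(p\,\partial_vu)(x)+1_{\LL_w}(x)\cdot\frac{\tau(t/w)}{w(1-t)^{n-1}}\cdot\frac{v^*\nu(\bar x)}{\bar x^*\nu(\bar x)}\cdot(p\,\partial_vu)(\bar x).
\end{equation}
The second term spreads the boundary integral in \eqref{eq:green} over $\LL_w$.

\paragraph{Pair weights.}
Fix a smooth probability density $\phi$ with compact support in $\B_{0,r}$. Let $\varphi_1,\dots,\varphi_J$ be a basis of the polynomials of degree at most $m$ that is orthonormal in $L_2(\phi)$. For $h\le1/2$, set
\[
k(x,z):=\phi(z)\sum_{j=1}^J\varphi_j(x)\varphi_j(z),\qquad k_h(x,y):=h^{-n}k\Big(x,\,x+\frac{y-x}h\Big),
\]
\begin{equation}\label{eq:K}
K(x,y):=2A_{h^2}[k_h(\cdot,y)](x)-\En\big(k_h(\cdot,x),k_h(\cdot,y)\big),\qquad x,y\in\D.
\end{equation}
Algorithm \ref{alg} combines the three ingredients.

\begin{algorithm}[ht]
\caption{for estimating $v^*\Sigma_\mu v$ from independent draws}\label{alg}
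\textbf{Input:} The draws $X=X_1\cup X_2$, an oracle for $f$ on $X$, and an integer $M\le N$.

\textbf{Output:} An estimate of $v^*\Sigma_\mu v$.

\textbf{Body:}
\begin{itemize}
\item Set $\rho=N^{-1/n}$, $\sigma=M^{-1/n}$, $h=N^{-a/(2\beta)}$ and $w=N^{-b/s}$. Compute $f_\sigma$ everywhere, and $f_\rho$ only where it is needed below. Write $g=f-f_\rho$, $\tilde g=f_\rho-f_\sigma$ and $W=1+w^{-1}1_{\LL_w}$.
\item Consider the following measures $\pi_j$, with total masses $|\pi_j|$, and functions $F_j$:
\begin{align*}
\pi_1&=dx\ \text{on }\D,&F_1&=p\,(\partial_v\tilde g)^2-2\tilde g\,\partial_v(p\,\partial_vf_\sigma),\\
\pi_2&=dS\ \text{on }\partial\D,&F_2&=2\tilde g\,p\,(\partial_vf_\sigma)\,v^*\nu,\\
\pi_3&=\sum_{x\in X_2}\frac{W(x)}{N_2}\,\delta_x,&F_3&=\frac{2g\,A_wf_\rho}{p\,W},\\
\pi_4&=\sum_{x\ne y\in X_2}\frac{h^2|K(x,y)|}{N_2(N_2-1)}\,\delta_{(x,y)},&F_4&=-\frac{\operatorname{sign}K(x,y)}{2p(x)p(y)}\cdot\frac{(g(x)-g(y))^2}{h^2}.
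\end{align*}
\item Let $\widehat I_j$ be $|\pi_j|$ times the average of $F_j$ over $M$ independent samples from $\pi_j/|\pi_j|$. Put $\widehat I_j=0$ if $\pi_j=0$.
\item Return $\En(f_\sigma,f_\sigma)+\widehat I_1+\widehat I_2+\widehat I_3+\widehat I_4$.
\end{itemize}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:results}

Recall the exponents in \eqref{eq:exponents}. The first result is proved in Section \ref{sec:upper}.

\begin{theorem}\label{thm:upper}\textbf{\emph{(Upper bound)}}
Let $n\ge1$, $s>1$ and $1\le M\le N$, with $N$ larger than a constant. Algorithm \ref{alg} evaluates $f$ at $O(M)$ points, all in $X$. Uniformly over $f\in\F^s$, its root-mean-square error is $O(N^{-a}+N^{-b}+M^{-1/2-\gamma/n})$. Consequently, for all $1\le M\le N$,
\[
\Rk_{N,M}\lesssim N^{-a}+N^{-b}+M^{-\frac12-\frac\gamma n}.
\]
\end{theorem}

The second result, proved in Section \ref{sec:lower}, shows that each term is necessary.

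\begin{theorem}\label{thm:lower}\textbf{\emph{(Lower bounds)}}
Let $s>1$ and $1\le M\le N$.
\begin{enumerate}
\item[(i)] If $n\ge5$ or $n>4\beta$, then $\Rk_{N,M}\gtrsim N^{-a}$.
\item[(ii)] If $n\ge3$, then $\Rk_{N,M}\gtrsim N^{-b}$.
\item[(iii)] For every $n$, we have $\Rk_{N,M}\gtrsim M^{-1/2-\gamma/n}$. This bound also holds for methods that may evaluate $f$ at any $M$ points of $\D$.
\end{enumerate}
In particular, \eqref{eq:main} holds for all $n\ge5$.
\end{theorem}

\begin{corollary}\label{cor}\textbf{\emph{(Threshold)}}
For every $n\ge1$ and $s>1$,
\[
\Rk_{N,N}=O(N^{-1/2})\quad\Longleftrightarrow\quad n\le2(1+\sqrt5)(s-1).
\]
\end{corollary}

\begin{proof}
With $t=4\beta/n$ we have $2a=t+t/(1+t)$. So $a\ge1/2$ exactly when $t^2+t\ge1$, which is the stated condition. Also, $b\ge1/2$ exactly when $n\le4s^2$. This follows from the stated condition, because $4s^2\ge16(s-1)$. Theorem \ref{thm:upper} now gives sufficiency. If the condition fails, then $a<1/2$ and $n>4\beta$, and Theorem \ref{thm:lower}(i) applies.
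\end{proof}

\begin{rem}\textbf{(Discussion)} Let $n\ge5$.
\begin{itemize}
\item A method with free access to $f$ can generate as many draws as it likes. Hence $M^{-1/2-\gamma/n}$ is the optimal error with $M$ chosen points.
\item We have $a<\frac12+\frac{2\beta}n$ and $b<\frac12+\frac sn$, so $\min(a,b)<\frac12+\frac\gamma n$. Independent samples are therefore polynomially worse than chosen ones, however smooth $f$ is.
\item Either term in $N$ can dominate. For $s=2$ we have $a<b$, whereas $b<a$ for $n=5$ and $s=3$.
\end{itemize}
\end{rem}

\begin{rem}\textbf{(Rejection sampling)}
For $s=2$ and $n\ge5$, the result reads
\[
\Rk_{N,M}\approx N^{-\frac{4(n+2)}{n(n+4)}}+M^{-\frac12-\frac2n}.
\]
The functions in the lower bound are then infinitely differentiable, so they satisfy the hypotheses on $f$ in \cite{EWLC}. An error $\delta$ requires, and can be reached with, about $\delta^{-n(n+4)/(4n+8)}$ draws and $\delta^{-2n/(n+4)}$ evaluations. For comparison, the guarantee in \cite{EWLC} calls for $\epsilon\lesssim\delta$, so that filling its neighborhoods by rejection takes at least of the order of $\delta^{-n}$ draws. That exponent can be divided by almost four, and no further.
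\end{rem}

\begin{rem}\textbf{(Proof strategy)}
For the lower bound we add two random functions. The first oscillates at the scale $h$, with one of two frequencies that a single value cannot distinguish. The second, which we call the \emph{mask}, varies at the scale $\rho$ and takes the role of noise. Whatever a close pair sees of the oscillation can be explained by a small change in the mask that is invisible at all other sample points. The fourth moment of this change is controlled by $\int_{|u|<1}|u|^{-4}du$, which is finite for $n\ge5$.
\end{rem}

\begin{rem}\textbf{(Possible improvements)}
We have not determined the optimal rate when $n\le4$ and $\beta\ge n/4$. In that range, Theorem \ref{thm:upper} already gives $\Rk_{N,N}=o(N^{-1/2})$. Our algorithm needs to know $s$ and $p$. The dimension is fixed, and unlike \cite{EWLC} we do not track how the constants depend on it.
\end{rem}

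\section{Related Work}\label{sec:related}

The question comes from the two-stage scheme of \cite{EWLC}, which has no accompanying lower bound. In statistics, $\Sigma_\mu$ is called the expected gradient outer product. It and its smoothed versions have been estimated from noisy regression data in \cite{Sam,TWKS,YXKH}. Integrated squared derivatives have a classical minimax theory in the density and white noise models \cite{BR,DN,Lau}, from which we take the use of a second-order $U$-statistic to correct a preliminary estimate. The rates there are set by the noise, and the lower bounds do not apply to exact function values.

For exact values at independent points, the closest work is that of Krieg, Novak and Sonnleitner \cite{KNS}. They show that such points are as good as optimal ones for integration and, apart from one logarithmic exception, for approximation of Sobolev functions. Our interpolant \eqref{eq:pilot} uses their idea of adapting the radius to the local density of points. Monte Carlo integration of an interpolation residual, and the proof of Theorem \ref{thm:lower}(iii), follow Bakhvalov \cite{Bak}. We regard the term in $M$, taken alone, as a routine consequence of his methods.

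Weighted sums of squared differences over nearby points are the standard graph approximation of the Dirichlet energy \cite{Hein}. Accidental close pairs are also used to estimate the noise variance in regression \cite{RLTV,SGWH}. The lower bound in \cite{SGWH}, like ours, is governed by the cells that receive more than one point. Dobriban, Mukherjee, Robins and Wang \cite{DMRW} recently improved on close-pair variance estimators with a two-scale construction, and Aronow and Lopatto \cite{AL} identified the minimax exponent for that problem under a rough design. Our upper bound shares with these works the use of a second scale below the typical spacing. Their target is the variance of the noise, and their difficulty comes from an unknown design density. Here the density is known and there is no noise. We are not aware of earlier occurrences of the exponents $a$ and $b$ for this problem, or of the threshold in Corollary \ref{cor}.

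\section{Theory}\label{sec:theory}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $I_j=\int F_j\,d\pi_j$. The proof has three steps.
\begin{itemize}
\item We bound the residual of the interpolant.
\item We show that $I_3$ and $I_4$ are close to the linear and quadratic terms in the residual.
\item We bound the cost of replacing $I_j$ by $\widehat I_j$.
\end{itemize}
Write $T_xg$ for the Taylor polynomial of $g$ at $x$ of degree $m$. The next two lemmas are proved in Appendices \ref{app:pilot} and \ref{app:weights}.

\begin{lemma}\label{lem:pilot}
Let $f\in\F^s$, $\rho\in[N^{-1/n},1]$ and $g=f-f_\rho$. There is a function $\Theta$ on $\overline\D$, determined by $X_1$, with $\sup_x\E\,\Theta(x)^4\lesssim1$ and the following property. For all $x,y\in\overline\D$ with $|x-y|\le4R\rho$,
\begin{gather*}
|g(y)|+\rho|\nabla g(y)|\le\Theta(x)\rho^s,\qquad|g(y)-T_xg(y)|\le\Theta(x)|y-x|^s,\\
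|\nabla f_\rho(x)|\le\Theta(x),\qquad\|\nabla^2f_\rho(x)\|_F\le\Theta(x)(1+\rho^{s-2}).
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:weights}
In the setting of Lemma \ref{lem:pilot}, let $0<w,h\le\min(\rho,1/2)$ and let $u$ be smooth. Then
\begin{gather}
\Big|\int_\D g\,A_wu\,dx-\En(u,g)\Big|\lesssim w^s\int_{\partial\D}\Theta\,|\nabla u|\,dS,\label{eq:Abias}\\
|K(x,y)|\lesssim h^{-n-2}\big(1+h^{-1}1_{\LL_{h^2}}(x)\big)1_{|x-y|\le4Rh},\label{eq:Ksize}\\
\Big|\frac12\iint_{\D^2}K(x,y)(g(x)-g(y))^2\,dx\,dy+\En(g,g)\Big|\lesssim h^{2\beta}\Big(\int_\D\Theta^2dx+\int_{\partial\D}\Theta^2dS\Big).\label{eq:Kbias}
\end{gather}
\end{lemma}

For $N$ larger than a constant, the parameters of Algorithm \ref{alg} satisfy $w,h\le\rho\le1/2$ and
\begin{equation}\label{eq:balance}
w^{2s}=\frac{\rho^{2s}}{Nw}=N^{-2b},\qquad h^{4\beta}=\frac{\rho^{4\beta}}{N^2h^n}=N^{-2a},\qquad Nw\ge1,\qquad N^2h^n\ge1.
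\end{equation}
By \eqref{eq:green}, we have $I_1+I_2=2\En(f_\sigma,\tilde g)+\En(\tilde g,\tilde g)$. Therefore
\begin{equation}\label{eq:decomp}
\En(f,f)=\En(f_\sigma,f_\sigma)+I_1+I_2+2\En(f_\rho,g)+\En(g,g).
\end{equation}

\paragraph{The linear term.}
Given $X_1$, the quantity $I_3$ is an average of $N_2$ independent terms with mean $2\int g\,A_wf_\rho\,dx$. Since $\rho^s(1+\rho^{s-2})\le2\rho^\gamma$, Lemma \ref{lem:pilot} and \eqref{eq:A} give
\begin{equation}\label{eq:F3}
|g\,A_wf_\rho|(x)\lesssim\Theta(x)^2\rho^\gamma+\Theta(\bar x)^2\rho^sw^{-1}1_{\LL_w}(x).
\end{equation}
Using \eqref{eq:Abias} for the bias and \eqref{eq:F3} for the variance, we find that
\begin{equation}\label{eq:lin}
\E\big(I_3-2\En(f_\rho,g)\big)^2\lesssim w^{2s}+\frac{\rho^{2\gamma}}N+\frac{\rho^{2s}}{Nw}\lesssim N^{-2b}+\frac{\sigma^{2\gamma}}M.\qquad\text{(see \eqref{eq:balance})}
\end{equation}

\paragraph{The quadratic term.}
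Put $Z=1+h^{-1}1_{\LL_{h^2}}$, so that $\int_\D Z^2\lesssim1$. Given $X_1$, the quantity $I_4$ is a $U$-statistic with mean $-\frac12\iint K(x,y)(g(x)-g(y))^2$. When $|x-y|\le4Rh$, Lemma \ref{lem:pilot} and the convexity of $\D$ give $|g(x)-g(y)|\lesssim\Theta(x)\rho^\beta h$. By \eqref{eq:Ksize}, the kernel of $I_4$ is thus bounded by a constant times
\[
\rho^{2\beta}\,\Theta(x)^2Z(x)\,h^{-n}1_{|x-y|\le4Rh}.
\]
Using \eqref{eq:Kbias} for the bias and \eqref{eq:ustat} in Appendix \ref{app:tools} for the variance, we find that
\begin{equation}\label{eq:quad}
\E\big(I_4-\En(g,g)\big)^2\lesssim h^{4\beta}+\rho^{4\beta}\Big(\frac1N+\frac1{N^2h^n}\Big)\lesssim N^{-2a}+\frac{\sigma^{2\gamma}}M.
\end{equation}

\paragraph{Subsampling.}
The functions $F_j$ depend on $X$ only through $X_1$, and the measures $\pi_j$ only through $X_2$. At $\pi_j$-almost every point, $\E_{X_1}F_j^2\lesssim\sigma^{2\gamma}$. For $j=1,2$, this follows from Lemma \ref{lem:pilot} at both scales, since $\tilde g=(f-f_\sigma)-(f-f_\rho)$ and $\rho\le\sigma$. For $j=3,4$, it follows from \eqref{eq:F3} and the bound on $g(x)-g(y)$ above.

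The masses $|\pi_1|$ and $|\pi_2|$ are constants. The masses $|\pi_3|$ and $|\pi_4|$ have bounded means. Their variances are $O(1/(Nw))$ and, by \eqref{eq:Ksize} and \eqref{eq:ustat}, $O(N^{-1}+N^{-2}h^{-n})$. So $\E|\pi_j|^2\lesssim1$ for all $j$, and
\begin{equation}\label{eq:sub}
\E(\widehat I_j-I_j)^2\le\frac1M\,\E\Big[|\pi_j|\int F_j^2\,d\pi_j\Big]\lesssim\frac{\sigma^{2\gamma}}M=M^{-1-2\gamma/n}.
\end{equation}
Combining \eqref{eq:decomp} with \eqref{eq:lin}--\eqref{eq:sub} gives the error bound.

Computing $f_\sigma$ takes $O(M)$ evaluations, and each of the $4M$ values of the $F_j$ takes $O(1)$. To meet the budget $M$ exactly, run the algorithm for each of the $n(n+1)/2$ directions with $\lfloor M/C\rfloor$ in place of $M$, for a large constant $C$. If $M<C$, return zero. This proves Theorem \ref{thm:upper}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

It is enough to bound the error of estimating $\tr\Sigma_\mu=\int|\nabla f|^2p\,dx$. For (i) and (ii), we let the method see $f$ on all of $X$. We may assume that $N$ is large, since $\Rk_{N,N}$ is nonincreasing. We construct two priors, indexed by $\lambda$, and apply Lemma \ref{lem:fuzzy}. The Hellinger distance is denoted by $d_H$.

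\paragraph{The common construction.}
Fix a smooth radial function $\chi$, with $0\le\chi\le1$, that equals $1$ on $\B_{0,1/2}$ and vanishes outside $\B_{0,3/4}$. Let $\rho=N^{-1/n}$, and take disjoint balls $\B_{z_\ell,\rho}$, $\ell=1,\dots,L$. Set
\begin{equation}\label{eq:prior}
f=c_0\Big(f_0+\sum_{\ell=1}^Lf_\ell\Big),\qquad f_\ell(z_\ell+\rho u)=\rho^s\chi(u)\big(G_\ell(u)+U_\ell(u)\big).
\end{equation}
Here $f_0$ is a fixed smooth function with compact support, all the $G_\ell$ and $U_\ell$ are independent, and only the $U_\ell$ depend on $\lambda$. The $G_\ell$ and $U_\ell$ will have $C^s$ norms $O(1)$ on $\B_{0,1}$. The supports of the $f_\ell$ are at least $\rho/2$ apart, so $f\in\F^s$ for a small constant $c_0$.

The masks are defined as follows. Fix a smooth even function $\eta$ that is positive on $(-1,1)$, vanishes elsewhere, and has $\int\eta^4=1$. Let $\xi$ be a sequence of independent variables with density $\eta^4$. Each $G_\ell$ is a copy of
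\begin{equation}\label{eq:mask}
G[\xi](u)=\sum_{\alpha\in\mathbb N_0^n}\xi_\alpha\,(u/2)^\alpha.
\end{equation}
There is one exception. For (i) with $4\beta<n\le4$, we fix $\epsilon>0$ with $4(\beta+\epsilon)<n$ and use
\begin{equation}\label{eq:mask2}
G[\xi](u)=\sum_{j\ge0}2^{-j(s+\epsilon)}\sum_{z\in\Z^n}\chi\Big(\frac{2^ju-z}{2\sqrt n}\Big)\Big(\xi_{j,z,0}+\sum_{i=1}^n\xi_{j,z,i}\,(2^ju-z)_i\Big).
\end{equation}
In \eqref{eq:mask}, every derivative is uniformly bounded on $\B_{0,1}$. In \eqref{eq:mask2}, level $j$ has $C^s$ norm $O(2^{-j\epsilon})$.

Let $z_\ell+\rho u_1,\dots,z_\ell+\rho u_k$ be the points of $X$ in the $\ell$th ball. Given $X$, let $H_\ell$ be the Hellinger distance between the laws of $\big((G_\ell+U_\ell)(u_i)\big)_{i\le k}$ under the two priors. These vectors are conditionally independent, and together with $X$ they determine the data. The two laws of the data therefore satisfy
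\begin{equation}\label{eq:tensor}
d_H^2\le\sum_{\ell=1}^L\E H_\ell^2.
\end{equation}

\paragraph{Proof of (i).}
Take $f_0=0$ and $L\approx N$ balls inside $\D$. For small $\kappa>0$, fix $\approx\kappa^{-n}$ disjoint balls $\B_{y_j,\kappa}\subset\B_{0,1/2}$, called \emph{cells}. For $\lambda\in\{0,1\}$, let each $U_\ell$ be a copy of
\begin{equation}\label{eq:U}
U(u)=\kappa^s\sum_j\chi\Big(\frac{u-y_j}\kappa\Big)\cos\Big(\theta_j+\lambda\,\frac{e_1^*(u-y_j)}\kappa\Big),
\end{equation}
where the $\theta_j$ are independent and uniform on $[0,2\pi]$, and $e_1$ is the first coordinate vector. The following estimate is proved in Appendix \ref{app:pairs}.

\begin{lemma}\label{lem:pairs}
If $n\ge5$ or $n>4\beta$, and $\kappa\le1/24$, then $\E H_\ell^2\lesssim\kappa^{n+4\beta}$.
\end{lemma}

Choose $\kappa=c_1N^{-1/(n+4\beta)}$, with $c_1$ so small that \eqref{eq:tensor} gives $d_H\le1/4$. The function $U$ has mean zero, $\chi U=U$, and
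\[
\E|\nabla U(u)|^2=\frac{\kappa^{2\beta}}2\sum_j\big(|\nabla\chi|^2+\lambda^2\chi^2\big)\Big(\frac{u-y_j}\kappa\Big).
\]
Hence the two prior means of $\tr\Sigma_\mu$ differ by
\[
\Delta\approx L\rho^{n+2\beta}\kappa^{2\beta}\approx(\rho\kappa)^{2\beta}\approx N^{-a}.
\]
Under either prior, $\tr\Sigma_\mu$ is a sum of $L$ independent terms of size $O(\rho^{n+2\beta})$. Its standard deviation is thus $O(\rho^{2\beta}N^{-1/2})$. This is $o(\Delta)$ because $2\beta/(n+4\beta)<1/2$. Lemma \ref{lem:fuzzy} gives (i).

\paragraph{Proof of (ii).}
Take $f_0=|x|^2/2$ on $\D$, and $L\approx\rho^{1-n}$ balls with centers $z_\ell\in\partial\D$. Let $E_\ell=\{u:z_\ell+\rho u\notin\D\}$. For $0<\omega<1$, let $\chi_\omega$ be the probability density proportional to $\chi(\cdot/\omega)$. For $\lambda=\pm1$, define by convolution
\[
U_\ell=\lambda\,\omega^s\,(1_{E_\ell}\star\chi_\omega).
\]
Its derivatives of order $j$ are $O(\omega^{s-j})$, so its $C^s$ norm is $O(1)$. The following estimate is proved in Appendix \ref{app:layer}.

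\begin{lemma}\label{lem:layer}
If $n\ge3$, then $\E H_\ell^2\lesssim\omega^{2s+1}$.
\end{lemma}

Choose $\omega=c_1\rho^{(n-1)/(2s+1)}$, with $c_1$ so small that $d_H\le1/4$. Define $\psi_\ell(z_\ell+\rho u)=\rho^s\chi(u)|U_\ell(u)|$, so that $0\le\psi_\ell\le(\rho\omega)^s$. The complement of $\D$ contains a half-space through each boundary point. Hence $\psi_\ell\ge(\rho\omega)^s/2$ on $\partial\D\cap\B_{z_\ell,\rho/2}$, a set of area $\approx\rho^{n-1}$. The masks have mean zero, so the two prior means of $\tr\Sigma_\mu$ differ by
\begin{align*}
\Delta=4c_0^2\sum_\ell\int_\D x^*\nabla\psi_\ell\,p\,dx
&=4c_0^2\sum_\ell\Big(\int_{\partial\D}\psi_\ell\,p\,x^*\nu\,dS-\int_\D\psi_\ell\operatorname{div}(px)\,dx\Big)\\
&\gtrsim L(\rho\omega)^s\big(\rho^{n-1}-O(\rho^n)\big)\approx(\rho\omega)^s\approx N^{-b}.
\end{align*}
Under either prior, $\tr\Sigma_\mu$ is a constant plus $L$ independent terms of size $O(\rho^{n+\beta})$. Its standard deviation is thus $O(\rho^{s+(n-1)/2})$. This is $o(\Delta)$ because $s/(2s+1)<1/2$. Lemma \ref{lem:fuzzy} gives (ii).

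\paragraph{Proof of (iii).}
On a small fixed ball about the origin, $\operatorname{div}(px)=np+x^*\nabla p\gtrsim1$. Place there $2M$ disjoint balls $\B_{z_\ell,\sigma}$ with $\sigma\approx M^{-1/n}$, and let
\[
f=c_0\Big(f_0+\sum_\ell\varepsilon_\ell\,\sigma^s\chi\big((\cdot-z_\ell)/\sigma\big)\Big),
\]
with independent $\varepsilon_\ell$. If $\gamma=2\beta$, take $f_0=0$ and $\varepsilon_\ell$ uniform on $\{0,1\}$. Otherwise take $f_0=|x|^2/2$ on $\D$ and $\varepsilon_\ell$ uniform on $\{-1,1\}$. In both cases, $\tr\Sigma_\mu$ is an affine function of the $\varepsilon_\ell$ whose coefficients have magnitude $\gtrsim\sigma^{n+\gamma}$. In the second case this follows by integration by parts.

Any $M$ adaptive evaluations miss at least $M$ balls. Conditioned on the method's randomness and on the $\varepsilon_\ell$ of the visited balls, the other $\varepsilon_\ell$ remain independent and uniform. The conditional variance of $\tr\Sigma_\mu$ is therefore $\gtrsim M\sigma^{2n+2\gamma}\approx M^{-1-2\gamma/n}$. This bounds the mean squared error from below and proves Theorem \ref{thm:lower}.

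\appendix

\section{Toolbox}\label{app:tools}

Let $\widehat\Psi$ be the average of $\Psi(x,y)$ over ordered pairs of distinct points of $X_2$. Hoeffding's variance formula \cite{Hoe} gives
\[
\operatorname{Var}\widehat\Psi\lesssim N^{-1}\,\E\big[\E[\Psi|x]^2+\E[\Psi|y]^2\big]+N^{-2}\,\E\Psi^2.
\]
If $|\Psi(x,y)|\le Z(x)h^{-n}1_{|x-y|\le4Rh}$ for some function $Z$, then Young's convolution inequality yields
\begin{equation}\label{eq:ustat}
\operatorname{Var}\widehat\Psi\lesssim\Big(\frac1N+\frac1{N^2h^n}\Big)\int_\D Z^2\,dx.
\end{equation}

The Hellinger distance $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ dominates the total variation distance and does not increase under measurable maps. Its square is at most $2$, jointly convex, and subadditive over products. The next lemma is the standard method of two fuzzy hypotheses \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:fuzzy}
Suppose that two priors give laws of the data with $d_H\le1/4$. Suppose also that the two prior means of a real functional differ by $\Delta>0$, and that its prior standard deviations are at most $\Delta/16$. Then every estimator of the functional has worst-case root-mean-square error at least $\Delta/8$.
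\end{lemma}

\begin{proof}
Select the prior whose mean is nearer to the estimate. The two error probabilities of this test sum to at least $3/4$. Under each prior, the functional deviates from its mean by $\Delta/4$ or more with probability at most $1/16$. So under one of the priors, the estimation error is at least $\Delta/4$ with probability at least $5/16$.
\end{proof}

The last tool says that a symmetric shift of the mask is visible only at second order. It matters that the constants do not depend on the number of shifted coordinates.

\begin{lemma}\label{lem:shift}
Let $\xi$ have independent entries with density $\eta^4$. Let $V$ be a random sequence, independent of $\xi$ and supported on a fixed finite set of indices. The laws of $\xi+V$ and $\xi$ satisfy $d_H^2\le C\,\E|V|^2$. If $V$ and $-V$ have the same law, then $d_H^2\le C\,\E|V|^4$. The constant $C$ depends only on $\eta$.
\end{lemma}

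\begin{proof}
We may discard the unshifted coordinates. By convexity, it suffices to treat $V=y$ in the first claim and $V=\pm y$ with a fair sign in the second, for a fixed vector $y$. Let $\Phi(x)=\prod_i\eta(x_i)$ and $\psi=\Phi^2$, so that $\psi^2$ is the density of $\xi$.

By Plancherel's theorem, $\|\partial_y^j\psi\|_2^2=\E(\sum_iy_i\Omega_i)^{2j}$. Here the $\Omega_i$ are independent, with density proportional to the squared modulus of the Fourier transform of $\eta^2$. They are symmetric and have all moments. Similarly, $\|\partial_y\Phi\|_4^4=\E(\sum_iy_iS_i)^4$, where the $S_i=(\eta'/\eta)(\xi_i)$ are independent and symmetric, with $\E S_i^4=\int(\eta')^4<\infty$. Expanding these moments gives
\begin{equation}\label{eq:moments}
\|\partial_y\psi\|_2\le C|y|,\qquad\|\partial_y^2\psi\|_2\le C|y|^2,\qquad\|\partial_y\Phi\|_4\le C|y|.
\end{equation}
The first claim follows, since $d_H=\|\psi(\cdot-y)-\psi\|_2\le\|\partial_y\psi\|_2$.

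For the second claim, let the subscript $\pm$ denote translation by $\pm y$. The density of $\xi+V$ is $P^2+Q^2$, where $P=(\psi_++\psi_-)/2$ and $Q=(\psi_+-\psi_-)/2$. Where $P=0$ we have $Q=0$, and elsewhere
\[
0\le\sqrt{P^2+Q^2}-P\le\frac{Q^2}{2P}=\frac{(\Phi_+-\Phi_-)^2(\Phi_++\Phi_-)^2}{4(\Phi_+^2+\Phi_-^2)}\le\frac{(\Phi_+-\Phi_-)^2}2.
\]
Consequently,
\[
d_H\le\tfrac12\|\Phi_+-\Phi_-\|_4^2+\|P-\psi\|_2\le2\|\partial_y\Phi\|_4^2+\tfrac12\|\partial_y^2\psi\|_2,
\]
and \eqref{eq:moments} completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

Each set $(1-t)z_i+tO_j$ has $\mu$-measure $\gtrsim t^n$. Since $N\rho^n\ge1$, there is a constant $c>0$ such that $\Pr[t_i>l\rho]\le Je^{-cl^n}$ for all integers $l\ge1$. Hence $\Theta_i:=(t_i/\rho)^s\ge1$ satisfies $\E\Theta_i^4\lesssim1$.

By Taylor's theorem, the polynomial $y\mapsto(q_i-T_{z_i}f)((1-t_i)z_i+t_iy)$ is $O(t_i^s)$ at one point of each $O_j$. Its coefficients are therefore $O(t_i^s)$. Differentiating at $y=z_i$ gives
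\[
|\partial^\alpha(q_i-T_{z_i}f)(z_i)|\lesssim t_i^{s-|\alpha|}\le\Theta_i\,\rho^{s-|\alpha|},\qquad|\alpha|\le m.
\]
This also holds in the default case $t_i=1$, $q_i=0$. Moreover, $u\mapsto\rho^{-s}(f-T_{z_i}f)(z_i+\rho u)$ has $C^s$ norm $O(1)$ on any fixed ball. It follows that
\begin{equation}\label{eq:local}
\big\|\rho^{-s}(f-q_i)(z_i+\rho\,\cdot)\big\|_{C^s}\lesssim\Theta_i\quad\text{on any fixed ball}.
\end{equation}
With $\zeta_i(f-q_i)$ in place of $f-q_i$, the same bound then holds on all of $\R^n$.

Let $\Theta(x)=C\sum_{i:\,|z_i-x|\le C\rho}\Theta_i$, for a large constant $C$. The sum has $O(1)$ terms, so $\E\,\Theta(x)^4\lesssim1$. Near $\overline\D$ we have $\sum_i\zeta_i=1$, and hence $g=\sum_i\zeta_i(f-q_i)$. This gives the bounds on $g$, and also the bound on $\nabla f_\rho=\nabla f-\nabla g$.

Finally, $f_\rho=T_xf+\sum_i\zeta_i(q_i-T_xf)$ near $x$. Suppose that $x$ lies in the support of $\zeta_i$. At $x$, the derivative $\partial^\alpha(q_i-T_xf)$ is $O(\Theta_i\rho^{s-|\alpha|})$ for $|\alpha|\le m$, by \eqref{eq:local}, and vanishes for $|\alpha|>m$. The Leibniz rule gives the bound on $\nabla^2f_\rho(x)$.

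\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

In the coordinates $x=(1-t)\bar x$, we have $dx=(1-t)^{n-1}\,\bar x^*\nu(\bar x)\,dt\,dS(\bar x)$. Thus \eqref{eq:green} and \eqref{eq:A} give, for every $C^1$ function $g$,
\begin{equation}\label{eq:Aid}
\int_\D g\,A_wu\,dx-\En(u,g)=\int_{\partial\D}\Big(\int_0^1\tau(t)\,g((1-wt)\bar x)\,dt-g(\bar x)\Big)\,p\,(\partial_vu)\,v^*\nu\,dS(\bar x).
\end{equation}
The inner difference vanishes for polynomials of degree at most $m$. Subtracting $T_{\bar x}g$ and using Lemma \ref{lem:pilot} proves \eqref{eq:Abias}. Taking $g=1$ in \eqref{eq:Aid} shows also that $\int_\D A_wu\,dx=0$.

For $x\in\overline\D$, the function $\partial_x^\alpha k_h(x,\cdot)$ is $O(h^{-n-|\alpha|})$. It is supported in
\[
(1-h)x+h\operatorname{supp}\phi\subset\D\cap\B_{x,2Rh}.
\]
Since $|x-\bar x|\le Rh^2$ on $\LL_{h^2}$, the bound \eqref{eq:Ksize} follows from \eqref{eq:A} and \eqref{eq:K}.

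Define
\[
P_hg(x)=\int k_h(x,y)g(y)\,dy=\int k(x,z)\,g((1-h)x+hz)\,dz.
\]
The kernel $k$ reproduces polynomials of degree at most $m$, so $P_h$ does too. Hence, for $x\in\overline\D$,
\begin{equation}\label{eq:Ph}
|\nabla(P_hg-g)(x)|=\Big|\int\nabla_xk_h(x,y)\,(g-T_xg)(y)\,dy\Big|\lesssim\Theta(x)h^\beta.
\end{equation}
In particular, $|\nabla P_hg|\lesssim\Theta$.

Because $P_h1=1$ and $\int_\D A_{h^2}u\,dx=0$, both $\int_\D K(x,y)\,dy$ and $\int_\D K(x,y)\,dx$ vanish. Therefore
\begin{align*}
-\frac12\iint K(x,y)(g(x)-g(y))^2&=\iint K(x,y)g(x)g(y)\\
&=2\int_\D g\,A_{h^2}P_hg\,dx-\En(P_hg,P_hg)\\
&=\En(g,g)-\En(g-P_hg,g-P_hg)+O\Big(h^{2s}\int_{\partial\D}\Theta^2dS\Big),
\end{align*}
where the last line uses \eqref{eq:Abias} with $w=h^2$ and $u=P_hg$. Now \eqref{eq:Ph} gives \eqref{eq:Kbias}.

\section{Proof of Lemma \ref{lem:pairs}}\label{app:pairs}

Fix $\ell$, and let $\Omega_\ell=\{u\in\B_{0,1}:z_\ell+\rho u\in\D\}$. The points $u_1,\dots,u_k\in\Omega_\ell$ are almost surely distinct. Since $\binom Nk\rho^{nk}\le1/k!$, every nonnegative symmetric function $\Gamma$ of these points satisfies
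\begin{equation}\label{eq:poisson}
\E\,\Gamma\le\sum_{k\ge0}\frac{(\max p)^k}{k!}\int_{\Omega_\ell^k}\Gamma(u_1,\dots,u_k)\,du_1\cdots du_k.
\end{equation}

\paragraph{Reduction to interpolation.}
Condition on $X$. Call a cell \emph{crowded} if it contains at least two of the $u_i$. Write $U=U'+U''$, where $U''$ is the part of the sum \eqref{eq:U} over crowded cells. We use three properties.
\begin{itemize}
\item The law of $(U'(u_i))_{i\le k}$ does not depend on $\lambda$. Indeed, each phase $\theta_j$ affects at most one entry, and its law is invariant under shifts modulo $2\pi$.
\item The function $U''$ is independent of $(U',\xi)$ and has the same law as $-U''$.
\item We have $|U''|\le\kappa^s$, and $U''$ has Lipschitz constant $O(\kappa^\beta)$.
\end{itemize}
In particular, $H_\ell=0$ if no cell is crowded. Otherwise we will construct a sequence $V$ that depends linearly on $U''$, is supported on a finite set determined by $X$, and satisfies
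\begin{equation}\label{eq:interp}
G[V](u_i)=U''(u_i),\qquad i=1,\dots,k.
\end{equation}
Then $V$ is symmetric, and the observed vector is $(G[\xi+V](u_i)+U'(u_i))_i$. Compare it with $(G[\xi](u_i)+U'(u_i))_i$, whose law does not depend on $\lambda$. Lemma \ref{lem:shift} and the triangle inequality give
\begin{equation}\label{eq:HV}
H_\ell^2\lesssim\max_\lambda\E\big[|V|^4\,\big|\,X\big].
\end{equation}

\paragraph{The case $n\ge5$.}
For a polynomial $q=\sum_\alpha V_\alpha(u/2)^\alpha$, put $\|q\|=\sum_\alpha|V_\alpha|$. This norm is submultiplicative and dominates $|V|$. The polynomials
\begin{equation}\label{eq:lagrange}
\Lambda_i(u)=\prod_{j\ne i}\frac{(u-u_j)^*(u_i-u_j)}{|u_i-u_j|^2}\quad\text{satisfy}\quad\Lambda_i(u_j)=1_{i=j},\quad\|\Lambda_i\|\le C^k\prod_{j\ne i}|u_i-u_j|^{-1}.
\end{equation}
Here and below, $C$ is a constant that may change from line to line. Suppose that $u_1$ and $u_2$ share a cell. Let $V$ be the coefficient sequence of
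\[
U''(u_1)+\sum_{i=2}^k\big(U''(u_i)-U''(u_1)\big)\Lambda_i.
\]
Then \eqref{eq:interp} holds. The Lipschitz bound on $U''$ cancels the factor $|u_i-u_1|^{-1}$ in \eqref{eq:lagrange}. The constant term can be absorbed, because all distances are at most $2$. Hence
\[
|V|^4\le C^k\kappa^{4\beta}\sum_{i=2}^k\ \prod_{j\notin\{1,i\}}|u_i-u_j|^{-4}.
\]
The right-hand side does not involve $u_1$, so integrating over $u_1\in\B_{u_2,2\kappa}$ contributes a factor $O(\kappa^n)$. In the $i$th summand, next fix $u_i$ and integrate over each remaining $u_j$. Each such integral is at most $\int_{|u|<2}|u|^{-4}du$, which is finite for $n\ge5$. Summing over the $\binom k2$ pairs that might share a cell, we obtain from \eqref{eq:poisson} and \eqref{eq:HV} that
\[
\E H_\ell^2\lesssim\kappa^{n+4\beta}\sum_{k\ge2}\frac{C^k}{k!}\lesssim\kappa^{n+4\beta}.
\]

\paragraph{The case $4\beta<n\le4$.}
The mask is now \eqref{eq:mask2}. Consider the event that two cells are crowded, or that some point has two others within distance $24\kappa$. By \eqref{eq:poisson}, its probability is $O(\kappa^{2n})$. Since $H_\ell^2\le2$ and $n>4\beta$, this event contributes $O(\kappa^{n+4\beta})$.

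Outside this event, suppose that there is a crowded cell. It contains exactly two points, say $u_1$ and $u_2$, and
\[
t:=\min\Big(1,\ \min_{i\ge3}|u_i-u_1|\Big)\ge24\kappa.
\]
Choose $j\ge0$ with $3\sqrt n\le2^jt<6\sqrt n$, and $z\in\Z^n$ with $|2^ju_1-z|\le\sqrt n/2$. Then $|2^ju_2-z|\le\sqrt n$, whereas $|2^ju_i-z|>2\sqrt n$ for $i\ge3$. So the cutoff with index $(j,z)$ in \eqref{eq:mask2} equals $1$ at $u_1$ and $u_2$. It vanishes at the other points, as does $U''$.

Let $q$ be the affine function that agrees with $U''$ at $u_1$ and $u_2$ and has gradient parallel to $u_2-u_1$. Then $|\nabla q|\lesssim\kappa^\beta$ and $|q(2^{-j}z)|\lesssim\kappa^s+\kappa^\beta t\lesssim\kappa^\beta t$. Define
\[
V_{j,z,0}=2^{j(s+\epsilon)}q(2^{-j}z),\qquad V_{j,z,i}=2^{j(s+\epsilon-1)}\partial_iq\quad(1\le i\le n),
\]
with all other entries zero. Then \eqref{eq:interp} holds, and
\[
|V|^4\lesssim\kappa^{4\beta}t^{-4(\beta+\epsilon)}\le\kappa^{4\beta}\Big(1+\sum_{i\ge3}|u_i-u_1|^{-4(\beta+\epsilon)}\Big).
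\]
Integrating over $u_2\in\B_{u_1,2\kappa}$ contributes $O(\kappa^n)$. The remaining integrals are finite because $4(\beta+\epsilon)<n$. As before, \eqref{eq:poisson} and \eqref{eq:HV} give $\E H_\ell^2\lesssim\kappa^{n+4\beta}$.

\section{Proof of Lemma \ref{lem:layer}}\label{app:layer}

Within $\Omega_\ell$, the function $U_\ell$ vanishes outside the set $Y$ of points at distance less than $\omega$ from $E_\ell$. Since $\partial\D$ is locally a Lipschitz graph, $Y$ has volume $O(\omega)$.

Given $X$, let $V$ be the coefficient sequence of $\sum_iU_\ell(u_i)\Lambda_i$ in the basis $(u/2)^\alpha$. The observed vector is then $(G[\xi+V](u_i))_i$. Compare it, for each $\lambda$, with $(G[\xi](u_i))_i$. The first claim of Lemma \ref{lem:shift}, together with \eqref{eq:lagrange} and $|U_\ell|\le\omega^s$, gives
\[
H_\ell^2\le C^k\omega^{2s}\sum_{i=1}^k1_Y(u_i)\prod_{j\ne i}|u_i-u_j|^{-2}.
\]
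In the $i$th summand, integrate first over the $u_j$ with $j\ne i$. These integrals are bounded by a constant because $n\ge3$. The integral over $u_i$ contributes $O(\omega)$. By \eqref{eq:poisson}, we conclude that $\E H_\ell^2\lesssim\omega^{2s+1}$.

\end{document}
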